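\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Erd\H{o}s--V\'ertesi type theorems for regularized kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized interpolation with an infinitely smooth kernel is very accurate on
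the native space, and one may hope that good points and a good regularization
make it converge for all continuous functions. We prove for three classes of
kernels that this is impossible, even in the sense of almost everywhere
convergence. The kernel is fixed and the domain is a compact set with a cone
condition, in any dimension. The points and the parameters $\lambda_n\ge0$ are
independent of the target function and otherwise arbitrary, and we only assume
that the scheme converges on the native space. If the Fourier transform of the
kernel is comparable to a radially decreasing, rapidly varying function with
subexponential decay, then the approximants of a generic continuous function are
unbounded almost everywhere. For Gaussian and inverse multiquadric kernels the
approximants of some continuous function are unbounded on a set of positive
measure, and on a set of full measure under a weak stability assumption. This
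assumption holds for the regularized $P$-greedy algorithm with any fixed
$\lambda>0$.
\end{abstract}

\section{Kernels, regularization and continuous data}\label{sec:intro}

We want to recover a continuous function $f$ on a set $\Omega\subset\R^d$,
$d\ge1$, from its values on finite sets $X_1,X_2,\ldots\subset\Omega$. These sets
need not be nested or well separated, and $X_n$ need not have $n$ elements. The
set $\Omega$ is compact and satisfies an interior cone condition, so it is the
closure of its interior and its boundary has measure zero. We write
$\|\cdot\|_\Omega$ for the maximum norm on $\Omega$ and $|G|$ for the Lebesgue
measure of a set $G$.

We use a kernel $K(x,y)=\Phi(x-y)$ with
$\Phi(x)=\int\hat\Phi(\xi)e^{i\xi\cdot x}d\xi$, where $\hat\Phi$ is positive,
even, integrable, and bounded away from zero on bounded sets. Its native space
$\cH$ consists of the complex valued functions
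$F(x)=\int\hat F(\xi)e^{i\xi\cdot x}d\xi$ with
$\|F\|_\cH^2:=\int|\hat F|^2/\hat\Phi<\infty$, and their restrictions to $\Omega$
are dense in the continuous functions (see \cite{Wendland} for the general
theory).

Given $\lambda_n\ge0$, the regularized interpolant of a function $g$ on
$X_n=\{x_j\}_j$ is
\[
S_ng:=\sum_j\alpha_jK(\cdot,x_j)=\sum_jg(x_j)\,\ell_j,\qquad
(A+\lambda_nI)\alpha=g|_{X_n},\quad A_{ij}:=K(x_i,x_j).
\]
For $\lambda_n=0$ it is the interpolant of minimal norm. For $\lambda_n>0$ it
minimizes $\sum_j|g(x_j)-s(x_j)|^2+\lambda_n\|s\|_\cH^2$ over $s\in\cH$, and it is
also known as kernel ridge regression. We set $T_ng:=g-S_ng$ and define the
Lebesgue constant and the power function as
\[
\Lambda_n:=\Big\|\sum_j|\ell_j|\Big\|_\Omega,\qquad
P_n(x):=\sup_{\|F\|_\cH\le1}|T_nF(x)|.
\]
The scheme $(S_n)$ is called \emph{consistent} if $\|P_n\|_\Omega\to0$. This is
the case, for example, if the fill distance of $X_n$ tends to zero and
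$(\lambda_n)$ is bounded.

We consider three classes of infinitely smooth kernels.
\begin{itemize}
\item[(S)] \emph{Subexponential decay.} It holds
$\hat\Phi(\xi)\asymp e^{-2\psi(|\xi|)}$, where $\psi$ is nondecreasing and, as
$r\to\infty$,
\[
\psi(r)=o(r),\qquad \psi(tr)-\psi(r)\to\infty\quad\text{for every }t>1 .
\]
Examples are $\psi(r)=r^\beta$ with $0<\beta<1$, $\psi(r)=\log^2(1+r)$, and
$\psi(r)=r/\log(e+r)$.
\item[(E)] \emph{Exponential decay.} The quotient $\log\hat\Phi(\xi)/|\xi|$ has a
finite negative limit as $|\xi|\to\infty$. This includes the inverse multiquadrics
$(1+\varepsilon^2|x|^2)^{-\beta}$ with $\varepsilon,\beta>0$.
\item[(G)] \emph{The Gaussian} $\Phi(x)=e^{-\varepsilon^2|x|^2}$ with
$\varepsilon>0$.
\end{itemize}

Kernels of finite smoothness can approximate all continuous functions. For quasi
uniform points their interpolants are stable \cite{DMS}, and for suitable Sobolev
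kernels the Lebesgue constants are bounded on closed manifolds \cite{HNW} and on
intervals \cite{EVH}. Infinitely smooth kernels are closer to polynomials. In one
variable Gaussian interpolation has a Runge phenomenon \cite{PD} and error
formulas of polynomial type \cite{Yarotsky}, and it is conjectured in \cite{EVH}
that its Lebesgue constants are unbounded for quasi uniform points.

The two standard remedies are regularization \cite{WR,RZ} and a better placement
of the points. Santin, Wittwar and Haasdonk \cite{SWH} combine them in the
regularized $P$-greedy algorithm. They also show that a suitable regularization
keeps $\sum_j\ell_j(x)^2$ bounded for the Gaussian and the inverse multiquadric,
and a remark in their paper suggests that $\Lambda_n$ can be kept bounded as well.
This would give uniform convergence for every continuous function.

We show that no choice of $X_n$ and $\lambda_n$ gives even almost everywhere
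convergence for every continuous function (Theorem~\ref{th:main}). For a
consistent scheme and a kernel of class (S), a generic $f\in C(\Omega)$ satisfies
\begin{equation}\label{eq:ae}
\limsup_{n\to\infty}|S_nf(x)|=\infty\quad\text{for almost every }x\in\Omega .
\end{equation}
For the classes (E) and (G) we obtain divergence on a set of positive measure for
every consistent scheme. We obtain \eqref{eq:ae} under a weak stability
assumption, which covers the algorithm of \cite{SWH} with fixed $\lambda>0$.

The model is univariate polynomial interpolation at arbitrary nodes. There Faber
\cite{Faber} proved that the Lebesgue constants are unbounded, and Erd\H{o}s and
V\'ertesi \cite{EV} proved the analogue of \eqref{eq:ae}. The second statement is
much stronger, since unbounded Lebesgue constants are compatible with almost
everywhere convergence, as Fourier series show \cite{Carleson}. In particular the
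conjecture of \cite{EVH} is contained in our result. The proof in \cite{EV} rests
on the product formula for the Lagrange polynomials, which has no counterpart for
scattered points in $\R^d$ or for $\lambda_n>0$.

We argue instead by passing to weak limits, in the spirit of Beurling's work on
sampling \cite{Beurling}. Section~\ref{sec:reduction} reduces \eqref{eq:ae} to
showing that the scheme is stable on no set of positive measure. If it were, we
could magnify it near a typical point of that set, at the scale where it stops
resolving a bump. The limit would be a bounded operator that acts on band-limited
functions with a sharp cutoff, and Section~\ref{sec:rigidity} shows that no such
operator exists. Section~\ref{sec:native} describes the native spaces at small
scales, and Section~\ref{sec:main} constructs the limit and concludes the proof.

\section{From local instability to divergence}\label{sec:reduction}

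To treat all $\lambda_n\ge0$ together we define
$[g]_n:=\lambda_n^{-1/2}\|g\|_{\ell_2(X_n)}$. For $\lambda_n=0$ this means that
$[g]_n=0$ if $g$ vanishes on $X_n$, and $[g]_n=\infty$ otherwise. In both cases
$[ug]_n\le[g]_n$ if $|u|\le1$. We also use the function
\begin{equation}\label{eq:V}
V_n(x):=\min_{c}\Big\|K(\cdot,x)-\sum_jc_jK(\cdot,x_j)\Big\|_\cH^2+\lambda_n|c|^2
=P_n(x)^2+\lambda_n\sum_j\ell_j(x)^2 .
\end{equation}
The minimum is attained at $c_j=\ell_j(x)$, and it equals $(T_nK(\cdot,x))(x)$.
In the notation of \cite{SWH} it holds $V_n=(Q_n^{\lambda})^2-\lambda$ outside
$X_n$.

\begin{proposition}\label{prop:basic}
The following hold.
\begin{enumerate}[i)]
\item For all data $g$ we have $\|S_ng\|_\cH\le[g]_n$ and $[S_ng]_n\le2[g]_n$.
\item For all $F\in\cH$ we have $\|S_nF\|_\cH\le\|F\|_\cH$ and
$[T_nF]_n\le\|F\|_\cH$.
\item The scheme is consistent if $S_nF\to F$ almost everywhere on $\Omega$ for
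every $F\in\cH$. It is also consistent if the fill distance of $X_n$ tends to zero
and $(\lambda_n)$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $S_ng$ minimizes $[g-s]_n^2+\|s\|_\cH^2$. Comparison with $s=0$ gives
i), and comparison with $s=F$ gives ii).

By \eqref{eq:V} we have
$|V_n(x)^{1/2}-V_n(y)^{1/2}|\le\|K(\cdot,x)-K(\cdot,y)\|_\cH$, so for iii) it
suffices to show that $V_n\to0$ pointwise. In the first case the functions
$T_nK(\cdot,x)$ are bounded in $\cH$, hence equicontinuous. They tend to zero on a
dense subset of $\Omega$, and thus at $x$. In the second case we take $c_j=1/m$ at
$m$ points close to $x$, with $m$ large, and $c_j=0$ elsewhere.
\end{proof}

For $\tau>0$ and a measurable set $G\subset\Omega$ we measure the instability of
$S_n$ on $G$ by
\[
\beta_n(\tau,G):=\sup_{|g|\le1}\big|\{x\in G:|S_ng(x)|>\tau\}\big| .
\]
Since $S_ng$ depends on finitely many values of $g$, instabilities that occur for
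different $n$ can be collected in one function.

\begin{proposition}\label{prop:hump}
Let $(S_n)$ be consistent, and assume that $\limsup_n\beta_n(\tau,G)>0$ for all
$\tau>0$ and all $G$ with $|G|>0$. Then \eqref{eq:ae} holds for all $f$ in a dense
$G_\delta$ subset of the real space $C(\Omega)$.
\end{proposition}

\begin{proof}
Let $\beta(\tau,G)$ be the same upper limit, with $g$ restricted to real data.
Taking real or imaginary parts shows that it is again positive whenever $|G|>0$.

Fix $\tau$. We choose indices $n_1<n_2<\cdots$ and define $f$ step by step on
$Y_i:=X_{n_1}\cup\dots\cup X_{n_i}$, with values in $[-1,1]$. We start from
$Y_0=\emptyset$ and set
\[
G_i:=\{x\in\Omega:|S_{n_j}f(x)|\le\tau\text{ for all }j\le i\},\qquad
b_i:=\beta(3\tau+3,G_i).
\]
Suppose step $i$ is complete. There are real functions $F_y\in\cH$, $y\in Y_i$,
with $F_y(y')=\delta_{yy'}$ on $Y_i$ and $\sum_y|F_y|\le2$ on $\Omega$. They are
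obtained by approximating disjoint bumps and correcting the values on $Y_i$. By
consistency $\sum_y|S_nF_y|\le3$ for large $n$. Choose such an $n=n_{i+1}>n_i$ and
a real $g$ with $|g|\le1$ such that $|S_ng|>3\tau+3$ on a subset of $G_i$ of
measure at least $b_i/2$. Then
\[
g':=\tfrac13\Big(g-\sum_{y\in Y_i}g(y)F_y\Big)
\]
is bounded by one, vanishes on $Y_i$, and satisfies $|S_ng'|>\tau$ on that subset.
Extend $f$ to $X_n\setminus Y_i$ by $g'$ or by $-g'$. The two resulting
approximants differ by $2S_ng'$, so one of the choices gives
$|G_{i+1}|\le|G_i|-b_i/4$.

It follows that $b_i\to0$. Hence $\beta(3\tau+3,\bigcap_iG_i)=0$, and therefore
$|G_i|\to0$. Extending $f|_{Y_i}$ continuously, we see that for all
$\tau,\delta>0$ the set
\[
U_{\tau,\delta}:=\big\{f\in C(\Omega):
|\{x:\textstyle\sup_n|S_nf(x)|\le\tau\}|<\delta\big\}
\]
meets the closed unit ball. This set is open by Fatou's lemma. It is also dense.
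Indeed, $\sup_n\|S_nF\|_\Omega<\infty$ for real $F\in\cH$, so for any $\eta>0$ we
have $F+\eta f\in U_{\tau,\delta}$ if $f\in U_{\tau',\delta}$ and $\tau'$ is large.
Baire's theorem concludes the proof.
\end{proof}

\section{Band-limited functions and rigidity}\label{sec:rigidity}

Let $D\subset\R^d$ be a symmetric convex body and set
$|y|_D:=\max_{\xi\in D}\xi\cdot y$. We denote by $\cB_t$ the space of bounded
continuous functions on $\R^d$ whose Fourier transform is supported in $tD$, with
the supremum norm $\|\cdot\|$. We use the following standard facts. It holds
$\cB_s\cB_t\subset\cB_{s+t}$, and $\|\nabla h\|\le Ct\|h\|$ for $h\in\cB_t$. The
space $\cB_t$ is closed under bounded pointwise limits, and its closed balls are
compact for locally uniform convergence.

We write $e_\xi(v):=e^{i\xi\cdot v}$, denote the coordinate vectors by
$u_1,\dots,u_d$, and set
\[
\chi(v):=\prod_{i=1}^d\Big(\frac{\sin v_i}{v_i}\Big)^{d+2},\qquad
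\chi_a(v):=\chi\Big(\frac{v-a}2\Big),\qquad \phi(v):=(1+|v|)^{-d-1}.
\]
In the next proposition, conditions a) and b) are what remains of
Proposition~\ref{prop:basic} in the limit, and c) says that large bumps are
roughly reproduced.

\begin{proposition}\label{prop:rigid}
Let $\nu_x$, $x\in\R^d$, be complex measures of total variation at most $M$. For
bounded continuous $g$ let $\sS g(x):=\int g\,d\nu_x$ and $\sT g:=g-\sS g$. For
each $t>0$ let $Z_t\subset\R^d$ be a closed, possibly empty set, and let $\cI_t$
be the space of bounded continuous functions that vanish on $Z_t$. Assume that
\begin{enumerate}[a)]
\item $\sT e_\xi\in\cI_t\cap\cB_t$ for all $t>0$ and $\xi\in tD$,
\item $\sS\cI_t\subset\cI_t\cap\cB_t$ for all $t>0$,
\item for all $a\in\R^d$, $|\sT\chi_a|\le1/4$ at the points $a$ and $a+2\pi u_1$.
\end{enumerate}
Then $\sT=0$.
\end{proposition}

\begin{proof}
We may take $M\ge1$. Suppose that $\sT\ne0$. A finite measure is determined by its
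Fourier transform, so
\[
t_*:=\inf\{t>0:\sT e_\xi\ne0\text{ for some }\xi\in tD\}
\]
is finite. By a), $\cI_t\cap\cB_t\ne\{0\}$ for all $t>t_*$.

We first show that $t_*>0$. For $t>t_*$ take $f\in\cI_t\cap\cB_t$ and $a\in\R^d$
with $f(a)=1$ and $\|f\|\le2$. Then $\|\chi_af-\chi_a\|\le Ct$. By b),
$\sS(\chi_af)$ belongs to $\cB_t$, and its norm is at most $2M$. Thus the values
of $\sS\chi_a$ at $a$ and $a+2\pi u_1$ differ by at most $CMt$. By c) they differ
by at least $1/2$, so $t$ is bounded away from zero.

Replacing $D$ by $t_*D$ we may assume that $t_*=1$. Then
\begin{equation}\label{eq:repro}
\sT h=0\quad\text{for all }h\in\cB_s,\ s<1 .
\end{equation}
For Schwartz functions this follows from Fourier inversion, and in general from
dominated convergence.

Next we contract functions of slightly larger bandwidth into the range of
\eqref{eq:repro}. Let $\theta\in\cB_{1/4}$ be an even Schwartz function with
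$\theta(0)=1$. For $J\in\N$ set $\eta:=2^{-J-2}$ and
$\Theta(v):=J^{-1}\sum_{j=1}^J\theta(2^{-j}v)$. For $k\in\cB_{1+\eta}$ and
$z\in\R^d$ define
\[
\Gamma_zk(x):=\frac1J\sum_{j=1}^J\theta\big(2^{-j}(x-z)\big)\,
k\big(x-2^{-j}(x-z)\big).
\]
With constants independent of $J$, it holds
\begin{equation}\label{eq:contract}
\Gamma_zk\in\cB_{1-\eta},\qquad
|\Gamma_zk(x)-\Theta(x-z)k(x)|\le\frac CJ\,(\phi*|k|)(x).
\end{equation}
The first claim follows from $(1-2^{-j})(1+\eta)+2^{-j}/4\le1-\eta$. For the
second one, $k$ is reproduced by convolution with a fixed Schwartz function. This
gives $|k(x-u)-k(x)|\le C|u|(1+|u|)^{d+1}(\phi*|k|)(x)$. We apply it with
$u=2^{-j}v$ and $v=x-z$, and use that
$\sum_j|\theta(2^{-j}v)|\,|2^{-j}v|\,(1+|2^{-j}v|)^{d+1}$ is bounded uniformly in
$v$.

Now let $t:=1+\eta/2$ and $g\in\cI_t\cap\cB_{1+\eta}$ with $\|g\|=1$. Since
$\sT\Gamma_xg=0$, \eqref{eq:contract} gives
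\begin{equation}\label{eq:first}
\big|g(x)-\sS\big(\Theta(\cdot-x)g\big)(x)\big|\le CM/J,\qquad x\in\R^d .
\end{equation}
Let $\{\kappa_z\}_{z\in\mathbb Z^d}$ be the partition of unity by tensor product
hat functions, and set $k_z:=\sS(\kappa_zg)$. Then $k_z\in\cB_t$ by b), and
$\sum_z|k_z|\le M$. Since $\|\nabla\Theta\|\le C/J$, we have
\begin{equation}\label{eq:second}
\Big|\sS\big(\Theta(\cdot-x)g\big)(x)-\sum_z\Theta(x-z)k_z(x)\Big|\le CM/J .
\end{equation}
By \eqref{eq:contract} the series $h:=\sum_z\Gamma_zk_z$ converges pointwise with
bounded partial sums, so $h\in\cB_{1-\eta}$. It differs from the sum in
\eqref{eq:second} by at most $CM/J$. Together with \eqref{eq:first} this gives
$\|g-h\|\le CM/J$, and so $\|\sT g\|\le CM^2/J$ by \eqref{eq:repro}. We fix $J$ so
large that this is at most $1/2$.

By b), $\sT$ maps $\cI_t\cap\cB_{1+\eta}$ into itself, and we have shown that its
norm there is at most $1/2$. Every $g$ in this space therefore satisfies
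\[
g=\sum_{m\ge0}\sS\sT^mg\in\cB_t .
\]
Hence $\cI_t\cap\cB_{1+\eta}=\cI_t\cap\cB_t$. This nonzero space is then invariant
under multiplication by $e_\zeta$ for $0\neq\zeta\in(\eta/2)D$. This is impossible,
because repeated multiplication moves any nonempty spectrum out of $tD$.
\end{proof}

The factor $J\asymp\log(1/\eta)$ is the logarithm known from Faber's theorem and
from the sampling constants of Olevskii and Ulanovskii \cite{OU}. The set $Z_t$
represents the points where the scheme interpolates, while outside of it the
scheme smooths. Both behaviours can occur at the same scale when the points
cluster, and the proof does not need to separate them.

To reach the setting of Proposition~\ref{prop:rigid} we have to turn bounds that
hold on most of a ball into bounds that hold everywhere after magnification. Let
$\mathbb B$ be the unit ball of $\R^d$. For each $k\in\N$ let $\cF_k$ be a family
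of pairs $(f,\rho)$, where $f$ is entire on $\C^d$ and $\rho$ ranges over a finite
set. We call $(\cF_k)$ \emph{tame} if there are numbers $\eta_k\to0$ and sets
$E_k\subset\mathbb B$ with $|\mathbb B\setminus E_k|\to0$ such that all
$(f,\rho)\in\cF_k$ satisfy
\begin{equation}\label{eq:tame}
\rho\ge1/\eta_k,\qquad |f|\le1\text{ on }E_k,\qquad
\log|f(z)|\le\rho\,(|\im z|_D+\eta_k)\ \text{ for }|z|\le1-\eta_k .
\end{equation}
The following result is purely potential theoretic, and we prove it in
Appendix~\ref{app}.

\begin{proposition}\label{prop:micro}
If $(\cF_k)$ is tame, there are sets $E_k'\subset\mathbb B$ with
$|\mathbb B\setminus E_k'|\to0$ and the following property. For any choice of
$x_k\in E_k'$ and $(f_k,\rho_k)\in\cF_k$, a subsequence of the functions
$f_k(x_k+\cdot/\rho_k)$ converges locally uniformly to some $h\in\cB_1$ with
$\|h\|\le1$.
\end{proposition}

\section{Native spaces at small scales}\label{sec:native}

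We now show that, at small scales, a bound on the native norm acts like a sharp
bound on the bandwidth. In case (E) we rescale $\Omega$ and $K$ so that
$\log\hat\Phi(\xi)\sim-2|\xi|$. The norm that corresponds to the scale $1/\rho$ is
$e^{L(\rho)}$, where
\[
L(\rho):=\psi(\rho)-\tfrac d2\log\rho\ \text{ in case (S)},\qquad
L(\rho):=\rho\ \text{ in case (E)},\qquad
L(\rho):=\tfrac12\rho\log\rho\ \text{ in case (G)}.
\]
In all three cases
\begin{equation}\label{eq:rapid}
L(t'\rho)-L(t\rho)\to\infty\quad\text{as }\rho\to\infty,\text{ for }t'>t>0 .
\end{equation}

Fix an interior point $x_0$ of $\Omega$. A function $h$ is \emph{realizable at
level $t$} if, for all $x$ near $x_0$ and all large $\rho$, there is
$F_{x,\rho}\in\cH$ with
\[
\|F_{x,\rho}\|_\cH\le e^{L(t\rho)},\qquad
|F_{x,\rho}(y)|\le C(1+\rho|y-x|)^{-d-2}\ \text{ for }y\in\Omega,
\]
and $F_{x,\rho}(x+v/\rho)\to h(v)$ as $\rho\to\infty$, uniformly in $x$ and in
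bounded $v$. If $h$ is realizable at level $1$, then $h(t\,\cdot)$ is realizable
at level $t$.

\begin{proposition}\label{prop:band}
Let $K$ be of class (S), (E) or (G). There is a symmetric convex body $D$,
depending on $x_0$, with the following properties.
\begin{enumerate}[i)]
\item For every $\eta>0$ and every sufficiently small $r>0$ there is $\delta>0$ as
follows. Let $\rho\ge1/\delta$ and $\|f\|_\cH\le e^{L(\rho)}$. In the cases (E) and
(G) assume also that $\|f\|_\Omega\le e^{\delta\rho}$. Then there is an entire
function $\tilde f$ with $\|f-\tilde f\|_\Omega\le\eta$ and
\[
\log|\tilde f(z)|\le\rho\,(|\im z|_D+\eta r)\quad\text{for }|z-x_0|\le r .
\]
\item There is a dense set $D'\subset D$ with $0\in D'$ such that, for $\xi\in D'$
and all sufficiently small $\sigma>0$, the function $\chi(\sigma\,\cdot)e_\xi$ is
realizable at level $1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof in case (S)]
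Let $D$ be the unit ball and $s:=1+\eta/2$. We obtain $\tilde f$ by restricting
$\hat f$ to $|\xi|\le s\rho$. The Cauchy--Schwarz inequality gives
\[
\|f-\tilde f\|^2\le C\int_s^\infty e^{-2(\psi(t\rho)-\psi(\rho))}t^{d-1}dt,\qquad
|\tilde f(z)|\le Ce^{\psi(\rho)+s\rho|\im z|}.
\]
For any $a>0$ and large $\rho$ we have $\psi(s^j\rho)-\psi(\rho)\ge ja$ for all
$j\ge1$, so the integral tends to zero. Since $\psi(\rho)=o(\rho)$, this proves
i).

For ii) let $|\xi|<1$. If $\sigma$ is small, then
$h:=\chi(\sigma\,\cdot)e_\xi$ lies in $\cB_{s'}\cap L_2$ for some $s'<1$. The
function $F_{x,\rho}:=h(\rho(\cdot-x))$ then satisfies
$\|F_{x,\rho}\|_\cH^2\le C\rho^{-d}e^{2\psi(s'\rho)}\le e^{2L(\rho)}$ for large
$\rho$.
\end{proof}

\subsection{The case of analytic kernels}

Here the body $D$ depends on the whole of $\Omega$. In case (G) let $\cP_\rho$ be
the set of polynomials of degree at most $\rho$. In case (E) let it be the set of
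entire functions that are bounded by $e^\rho$ on some tube $|\im z|\le b$ with
$b>1$. In both cases we set $\cQ_\rho:=\{q\in\cP_\rho:\|q\|_\Omega\le1\}$, and it
holds $\cP_\rho\cP_{\rho'}\subset\cP_{\rho+\rho'}$.

\begin{proposition}\label{prop:remez}
In the cases (E) and (G) the following hold for every $\eta>0$.
\begin{enumerate}[i)]
\item If $\rho$ is large and $\|f\|_\cH\le e^{L(\rho)}$, there is
$\tilde f\in\cP_{(1+\eta)\rho}$ with $\|f-\tilde f\|_\Omega\le\eta$.
\item There is $\delta>0$ as follows. If $q\in\cP_\rho$ and $|q|\le1$ on $\Omega$
outside a set of measure at most $\delta$, then $|q(z)|\le e^{\eta\rho}$ for all
$z\in\C^d$ with $\dist(z,\Omega)\le\delta$.
\item If $q\in\cQ_\rho$, then $|q(x_0+z)|\le e^{C\rho|z|}$ for small $z\in\C^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (G) it holds $|f(z)|\le\|f\|_\cH e^{C|z|^2}$. By Cauchy's estimate on
$|z|\le\sqrt\rho$, the Taylor polynomial of degree $\lfloor(1+\eta)\rho\rfloor$ has
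error at most $e^{L(\rho)+C\rho}\rho^{-(1+\eta)\rho/2}$ on $\Omega$, which tends to
zero. In case (E) we restrict $\hat f$ to $|\xi|\le2\rho$. By the Cauchy--Schwarz
inequality the error is at most $e^{-\rho+o(\rho)}$, and
$|\tilde f|\le e^{\rho+2(b-1)\rho+o(\rho)}$ on $|\im z|\le b$. This proves i).

For ii), every point of $\Omega$ lies in a congruent copy $\Pi\subset\Omega$ of a
fixed parallelepiped of diameter at most $1/8$. Let $p$ be a polynomial of degree
$m$, and let $E\subset\Pi$ satisfy $|\Pi\setminus E|\le\kappa^d|\Pi|$ with
$\kappa\le1/2$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} gives
$\sup_\Pi|p|\le e^{Cm\sqrt\kappa}\sup_E|p|$. Bernstein's univariate estimate
$|p(z)|\le|z+\sqrt{z^2-1}|^m\sup_{[-1,1]}|p|$, applied along each edge direction of
$\Pi$, then gives ii) for polynomials. Applied on a cube centered at $x_0$, it
gives iii) for polynomials.

In case (E), the Taylor polynomial of $q$ of degree $\lfloor\rho\rfloor$ at a real
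point has error at most $\sum_{j>\rho}e^\rho4^{-j}\le2$ on the complex ball of
radius $1/4$. So ii) and iii) hold up to a constant factor. This factor is removed
by applying the estimates to $q^m$ and taking $m$-th roots as $m\to\infty$.
\end{proof}

We define $D$ through the derivatives of functions that peak at $x_0$. For
polynomials this is the infinitesimal form of the Dubiner distance, and i) is
related to the comparison of the Dubiner and Baran metrics (see \cite{BLW}).

\begin{proof}[Proof of Proposition~\ref{prop:band} in the cases (E) and (G)]
If $q\in\cQ_\rho$ and $q(x_0)=1$, then $|q|$ has a local maximum at $x_0$. Hence
$\nabla q(x_0)=i\rho\xi$ with $\xi\in\R^d$. Let $D$ be the closure of the set of
all these $\xi$, for all $\rho>0$.

Products of powers show that $D$ is convex, and conjugation shows that it is
symmetric. It is bounded by Proposition~\ref{prop:remez} iii). It contains a
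neighborhood of zero: with $s:=\xi\cdot(z-x_0)$ and $\xi$ small, we can take
$q=e^{is}$ in case (E) and $q=1+is-s^2$ in case (G).

We use a window $w\in\cP_2$. In case (E) it is $w(z):=e^{-z\cdot z}$. In case (G)
it is $w(z):=1-c\,z\cdot z$, with $c>0$ so small that $w(x-x_0)\ge1/2$ for all real
$x$ within distance one of $\Omega$.

\emph{Proof of i).} Fix $\eta\in(0,1)$, and let $q\in\cQ_\rho$ with
$\rho\ge1/\eta$. Set $m:=\lceil\eta\rho\rceil\le2\eta\rho$ and
$W:=w(\cdot-x_0)^m$. By Proposition~\ref{prop:remez} ii) there are a compact real
neighborhood $\Omega'$ of $\Omega$ and a number $\kappa>0$, independent of $q$ and
$\rho$, such that $|q(x+iy)|W(x)<1$ for $x\in\Omega'\setminus\Omega$ and
$|y|\le\kappa$. For these $y$ define
\[
\omega(y):=\log\max_{x\in\Omega'}|q(x+iy)|\,W(x),
\]
so that $\omega(0)\le0$.

Suppose that $\omega(y)>0$, and let $x_1$ be a point where the maximum is attained.
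Then $x_1\in\Omega$. Since $W(x)\le e^{-c\eta\rho|x-x_0|^2}$,
Proposition~\ref{prop:remez} ii) shows that $x_1\to x_0$ as $\kappa\to0$, uniformly
in $q$ and $\rho$. We keep $\Omega'$ fixed and decrease $\kappa$, so that the map
$\Psi(z):=x_1+(1-\kappa)(z-x_0)$ sends $\Omega$ into $\Omega'$. Then the function
\[
z\mapsto\frac{q(\Psi(z)+iy)\,W(\Psi(z))}{q(x_1+iy)\,W(x_1)}
\]
belongs to $\cQ_{\rho+2m}$ and equals one at $x_0$. In case (E) we use here that
$(1-\kappa)b+\kappa\le b$ and that the denominator has modulus larger than one.
Since $W$ is real on $\R^d$, the definition of $D$ gives, for small $\kappa$,
\[
\zeta:=\im\frac{\nabla q}{q}(x_1+iy)\in\frac{\rho+2m}{1-\kappa}\,D
\subset(1+6\eta)\rho D .
\]
For $s<1$ we have
$\omega(y)-\omega(sy)\le\log|q(x_1+iy)|-\log|q(x_1+isy)|$. So the upper left
derivative of $s\mapsto\omega(sy)$ at $s=1$ is at most
$-\zeta\cdot y\le(1+6\eta)\rho|y|_D$.

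This applies at every point where $\omega$ is positive. Along each ray from the
origin we therefore obtain $\omega(y)\le(1+6\eta)\rho|y|_D$. Thus, for all small
$r$,
\[
\log|q(z)|\le\rho\,(|\im z|_D+C\eta r)\quad\text{for }|z-x_0|\le r .
\]
Given $f$ as in i), take $\tilde f$ from Proposition~\ref{prop:remez} i). We apply
the last estimate to $e^{-2\delta\rho}\tilde f\in\cQ_{(1+\eta)\rho}$, with
$\delta\le\eta r$ small. This gives i) with $C\eta$ in place of $\eta$, which
suffices.

\emph{Proof of ii).} Let $q\in\cQ_{\rho_1}$ with $q(x_0)=1$ and
$\nabla q(x_0)=i\rho_1\xi_1$. For $j\in\N$ set $p:=q^jw(\cdot-x_0)$ and
$\rho_2:=j\rho_1+2$. Then $|p|<1$ on $\Omega\setminus\{x_0\}$, so $|p|\le1$ on a
real neighborhood of $\Omega$. Hence, for $x$ near $x_0$ and $0<s<1$,
\[
p(\cdot-x+x_0)^{\lfloor s\rho/\rho_2\rfloor}\in\cQ_{s\rho}.
\]
The value of this function at $x+v/\rho$ tends to $e_\xi(v)$, where
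$\xi:=sj\rho_1\xi_1/\rho_2$. These $\xi$ form a dense set $D'\subset D$ that
contains zero.

We multiply this function by a decaying factor from $\cQ_{C\sigma\rho}$. In case
(E) the factor is $\chi(\sigma\rho(\cdot-x))$. In case (G) we replace in it each
term $\sin(\sigma\rho u)/(\sigma\rho u)$ by the polynomial
\[
\frac{\sin(m\arcsin(u/\Delta))}{mu/\Delta},
\]
where $\Delta$ is the diameter of $\Omega$ and $m$ is an odd integer nearest to
$\sigma\rho\Delta$. This polynomial is bounded by $\min(1,\Delta/(m|u|))$ for
$|u|\le\Delta$, and it has the same scaling limit. For small $\sigma$ the resulting
product $q_{x,\rho}$ lies in $\cQ_{s'\rho}$ with $s'<1$.

We define $F_{x,\rho}:=e^{-\varepsilon^2|\cdot-x|^2}q_{x,\rho}$, with
$\varepsilon:=1$ in case (E), and it remains to estimate the norm. In case (E) the
bound $e^{s'\rho}$ holds on a tube of width $b>1$ independent of $\rho$. Shifting
the contour gives $|\hat F_{x,\rho}(\xi)|\le Ce^{s'\rho-b|\xi|}$, and so
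$\|F_{x,\rho}\|_\cH\le Ce^{s'\rho}$. In case (G) the functions
\[
\big((2\varepsilon^2)^{|a|}/a!\big)^{1/2}(\cdot-x)^a
e^{-\varepsilon^2|\cdot-x|^2},\qquad a\in\N_0^d,
\]
are orthonormal in $\cH$. The Taylor coefficients of $q_{x,\rho}$ at $x$ are at
most $C^\rho$ by Proposition~\ref{prop:remez} ii), so
$\|F_{x,\rho}\|_\cH\le C^\rho\rho^{s'\rho/2}$. In both cases the norm is at most
$e^{L(\rho)}$ for large $\rho$.
\end{proof}

\section{Critical scales and divergence}\label{sec:main}

For the classes (E) and (G), Proposition~\ref{prop:band} i) requires a
subexponential bound on all of $\Omega$. We call the scheme \emph{weakly stable} if
at least one of the following conditions holds.
\begin{itemize}
\item[(W1)] For every $f\in C(\Omega)$ the sequence $(S_nf)$ is bounded in measure,
i.e., $\sup_n|\{x\in\Omega:|S_nf(x)|>\tau\}|\to0$ as $\tau\to\infty$.
\item[(W2)] For large $n$ it holds
$\log\Lambda_n\le\big(\log(1/\|P_n\|_\Omega)\big)^{1/2}$.
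\end{itemize}
For example, (W1) holds if $(S_nf)$ is bounded in $L_2(\Omega)$ for every
continuous $f$.

\begin{proposition}\label{prop:unstable}
Let $(S_n)$ be consistent. Assume that $K$ is of class (S), or that $K$ is of class
(E) or (G) and the scheme is weakly stable. Then $\limsup_n\beta_n(\tau,G)>0$ for
all $\tau>0$ and all $G\subset\Omega$ with $|G|>0$.
\end{proposition}

\begin{proof}
Suppose that $\beta_n(\tau,G)\to0$. Let $x_0$ be a density point of $G$ in the
interior of $\Omega$, and let $D$ be given by Proposition~\ref{prop:band}. We
construct an operator that contradicts Proposition~\ref{prop:rigid}.

\emph{Step 1: critical pairs.} By Proposition~\ref{prop:band} ii) with $\xi=0$, the
function $\chi$ is realizable at some level $t_1$. Fix corresponding functions
$F_{x,\rho}$ for $x$ near $x_0$ and $\rho\ge\rho_0$, where $\rho_0$ is so large that
$x+\pi u_1/\rho\in\Omega$. We call $(x,\rho)$ \emph{unresolved} by $S_n$ if
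\[
|T_nF_{x,\rho}|>1/4\quad\text{at }x\text{ or at }x+\pi u_1/\rho .
\]
If $x\notin X_n$, this holds for all large $\rho$, because then $F_{x,\rho}\to0$ on
$X_n$. On the other hand, an unresolved pair satisfies
$\|P_n\|_\Omega\,e^{L(t_1\rho)}>1/4$. So the infimum $\rho_n^*$ of $\rho$ over all
unresolved pairs tends to infinity.

In the cases (E) and (G) we claim that, for every $\delta>0$ and all large $n$,
\begin{equation}\label{eq:subexp}
|g|\le1,\quad\rho\ge\delta\rho_n^*,\quad\|S_ng\|_\cH\le e^{L(\rho)}
\qquad\text{imply}\qquad\|S_ng\|_\Omega\le e^{\delta\rho}.
\end{equation}
Under (W2) set $p_n:=\log(1/\|P_n\|_\Omega)$. Then $\rho_n^*\ge c\,p_n/\log p_n$,
so $\log\Lambda_n=o(\rho_n^*)$ and the claim follows. Under (W1), the
Banach--Steinhaus theorem for maps into the space of measurable functions gives
$\sup_n\beta_n(\tau',\Omega)\to0$ as $\tau'\to\infty$. For a suitable $\tau'$,
independent of $n$ and $\rho$, Proposition~\ref{prop:remez} i) and ii) then give
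$\|S_ng\|_\Omega\le(\tau'+1)e^{\delta\rho/2}+1$. This proves \eqref{eq:subexp}.

For $k\in\N$ choose $r_k,\delta_k\le1/k$ according to Proposition~\ref{prop:band}
i) with $\eta=1/k$, and set $B_k:=B(x_0,r_k)\subset\Omega$. We pass to a
subsequence of the scheme, indexed by $k$, such that
\[
\beta_k(\tau,G)\le|B_k|/k,\qquad\rho_k^*\ge1/(r_k\delta_k^2),
\]
and such that \eqref{eq:subexp} holds with $\delta=\delta_k$ in the cases (E) and
(G).

Fix $R\in\N$ and let $k$ be large. An unresolved pair $(x,\rho)$ is
\emph{critical} if no pair $(y,\rho/2)$ with $|y-x|\le R/\rho$ is unresolved. We
find critical pairs by the point selection argument of Hofer and Viterbo
\cite{HV}. Start from an unresolved pair at any point of
$B(x_0,r_k/2)\setminus X_k$. As long as the current pair is not critical, replace
it by an unresolved pair $(y,\rho/2)$ as above. The process stops because
$\rho\ge\rho_k^*$. The bounds on the steps double each time, so the final pair
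$(x,\rho)$ lies within $R/\rho$ of the starting point. Thus the closed balls
$B(x,R/\rho)$ of the resulting critical pairs cover $B(x_0,r_k/2)\setminus X_k$.
They lie in $B_k$ for large $k$.

\emph{Step 2: a regular critical pair.} Let $M:=C_d\tau+1$, with a constant $C_d$
fixed below that depends only on $d$. We call a critical pair $(x,\rho)$
\emph{regular} if the following holds. Whenever $t\in[1/R,R]$ and $g$ satisfy
\begin{equation}\label{eq:input}
|g(y)|\le\phi\big(\rho(y-x)/R\big)\ \text{ for }y\in\Omega,\qquad
\|S_kg\|_\cH\le e^{L(t\rho)},
\end{equation}
there is $h\in\cB_t$ with
\begin{equation}\label{eq:output}
\|h\|\le M,\qquad|S_kg(x+v/\rho)-h(v)|\le1/R\ \text{ for }|v|\le R .
\end{equation}
We claim that for all large $k$ one of the critical pairs from Step 1 is regular.
Suppose that this fails for infinitely many $k$, and consider only these.

By Vitali's covering lemma there are finitely many critical pairs $(x_i,\rho_i)$
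whose balls $O_i:=B(x_i,R/\rho_i)$ are disjoint and have total measure at least
$c_d|B_k|$. Set $\phi_i(y):=\phi(\rho_i(y-x_i)/R)$, so that $\int\phi_i=C|O_i|$.
Let $Y:=\{y\in\R^d:\sum_i\phi_i(y)\le2C\}$. We discard the balls that do not meet
$Y$. By Markov's inequality this removes at most half of the total measure.

Let $y\in\R^d$, and let $y'$ be a point of $Y$ nearest to $y$. For each remaining
ball we have $|y-y'|\le|y-x_i|+R/\rho_i$, and so
$\phi_i(y)\le2^{d+1}\phi_i(y')$. Hence the remaining balls satisfy
\[
\sum_i\phi_i\le C_d:=2^{d+2}C\quad\text{on }\R^d .
\]

For each remaining pair choose $t_i$ and $g_i$ that satisfy \eqref{eq:input} but
admit no $h$ as in \eqref{eq:output}. With independent random signs, the function
$g:=C_d^{-1}\sum_i\pm g_i$ is bounded by one. At a point where
$\max_i|S_kg_i|>C_d\tau$ we have $|S_kg|>\tau$ with probability at least $1/2$.
Therefore the set $E_k:=\{x\in B_k:\max_i|S_kg_i(x)|\le C_d\tau\}$ satisfies
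\[
|B_k\setminus E_k|\le|B_k\setminus G|+2\beta_k(\tau,G)=o(|B_k|).
\]

For $k\ge R$ we have $t_i\rho_i\ge\delta_k\rho_k^*\ge1/(r_k\delta_k)$. So
Proposition~\ref{prop:band} i) applies to $S_kg_i$ with $t_i\rho_i$ in place of
$\rho$, where we use \eqref{eq:subexp} in the cases (E) and (G). It gives entire
functions $\tilde f_i$ within $1/k$ of $S_kg_i$ on $\Omega$, and the families
\[
\cF_k:=\big\{\big(M^{-1}\tilde f_i(x_0+r_k\,\cdot),\ r_kt_i\rho_i\big)\big\}_i
\]
are tame. Let $E_k'$ be given by Proposition~\ref{prop:micro}. For large $k$ the
set $x_0+r_kE_k'$ contains a point $y_k$ of some ball $O_i$, $i=i(k)$, since these
balls fill a fixed fraction of $B_k$. Along a subsequence, the functions
$S_kg_i(y_k+\cdot/(t_i\rho_i))$ converge locally uniformly to some $h_1\in\cB_1$
with $\|h_1\|\le M$. The vectors $v_k:=t_i\rho_i(x_i-y_k)$ satisfy $|v_k|\le R^2$.
So for large $k$ in this subsequence the function $h(v):=h_1(t_iv+v_k)$, which lies
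in $\cB_{t_i}$, satisfies \eqref{eq:output} for $g_i$. This contradiction proves
the claim.

\emph{Step 3: the limit operator.} For each $R$ choose $k(R)\ge R$ and a regular
critical pair $(x_R,\rho_R)$. Then $x_R\to x_0$ and $\rho_R\to\infty$. We now write
$S_R$, $T_R$, $[\cdot]_R$ for the objects of index $k(R)$, and we set
$g_R^\circ(v):=g_R(x_R+v/\rho_R)$. Limits in $R$ are taken along a fixed free
ultrafilter, and inequalities are only required for $R$ in a set of this
ultrafilter.

A sequence $(g_R)$ of functions on $\Omega$ is \emph{admissible of level $t$} if
$g_R^\circ$ converges locally uniformly to a continuous function $g$ and, for some
$C$,
\[
|g_R^\circ(v)|\le C(1+|v|)^{-d-2},\qquad
\|S_Rg_R\|_\cH\le Ce^{L(t\rho_R)} .
\]
Let $a>\|g\|$ and $t'>t$. For large $R$ the function $g_R/a$ satisfies
\eqref{eq:input} with $t'$. For the first inequality we use the convergence on a
large ball and the decay outside of it, and for the second one we use
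\eqref{eq:rapid}. By \eqref{eq:output} and compactness, $(S_Rg_R)^\circ$ converges
locally uniformly. Since $a$ and $t'$ are arbitrary, the limit lies in $\cB_t$ and
has norm at most $M\|g\|$. Sums of admissible sequences are admissible, so the
limit depends only on $g$, and it does so linearly. We denote it by $\sS g$.

By Proposition~\ref{prop:basic} ii), a function that is realizable at level $t$ is
the limit of an admissible sequence of level $t$. This applies to
$\chi(\sigma\,\cdot)e_\xi$ for $\xi\in tD'$ and small $\sigma$. As $t$ varies these
functions span a dense subspace of $C_0(\R^d)$, because a finite measure that
annihilates them has zero Fourier transform. Hence $\sS g(x)=\int g\,d\nu_x$ for
measures $\nu_x$ of total variation at most $M$. We use this formula for all
bounded continuous $g$, and we set $\sT g:=g-\sS g$.

Let $Z_t$ be the set of common zeros of all continuous functions that are locally
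uniform limits of sequences $g_R^\circ$ with $[g_R]_R=O(e^{L(t\rho_R)})$. We verify
the hypotheses of Proposition~\ref{prop:rigid}.

a) Let $h:=\chi(\sigma\,\cdot)e_\xi$ with $\xi\in tD'$ and $\sigma$ small. Then
$\sS h\in\cB_t$, and $\sT h$ vanishes on $Z_t$ by Proposition~\ref{prop:basic} ii).
We let $\sigma\to0$ and use the density of $D'$. By dominated convergence,
$\sT e_\xi\in\cI_t\cap\cB_t$ for all $\xi\in tD$.

b) Let $g$ be continuous, with compact support disjoint from $Z_t$. Finitely many
of the limits $g^{(i)}$ that define $Z_t$ have no common zero on this support. Thus
$g=\sum_iw_ig^{(i)}$ with continuous, compactly supported $w_i$. The sequence
defined by $g_R^\circ:=\sum_iw_i\,(g_R^{(i)})^\circ$ converges to $g$ and satisfies
$[g_R]_R=O(e^{L(t\rho_R)})$. By Proposition~\ref{prop:basic} i) it is admissible of
level $t$, and $[S_Rg_R]_R=O(e^{L(t\rho_R)})$. So $\sS g\in\cI_t\cap\cB_t$. Every
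element of $\cI_t$ is a bounded pointwise limit of such functions $g$, and b)
follows.

c) For $R\ge|a|$ the pair $(x_R+a/\rho_R,\rho_R/2)$ is not unresolved, since
$(x_R,\rho_R)$ is critical. The corresponding functions $F$ form an admissible
sequence with limit $\chi_a$, and c) follows.

Proposition~\ref{prop:rigid} now gives $\sT=0$. But the pairs $(x_R,\rho_R)$ are
unresolved, so $|\sT\chi|\ge1/4$ at $0$ or at $\pi u_1$. This is a contradiction.
\end{proof}

Combining the previous results we obtain the main theorem.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^d$ be compact and satisfy an interior cone condition. Let
$X_n\subset\Omega$ be any finite sets and $\lambda_n\ge0$ any parameters such that
$(S_n)$ is consistent.
\begin{enumerate}[i)]
\item If $K$ is of class (S), then for all $f$ in a dense $G_\delta$ subset of
$C(\Omega)$
\[
\limsup_{n\to\infty}|S_nf(x)|=\infty\quad\text{for almost every }x\in\Omega .
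\]
\item If $K$ is of class (E) or (G) and the scheme is weakly stable, the same
conclusion holds.
\item If $K$ is of class (E) or (G), then without any stability assumption there is
$f\in C(\Omega)$ with $\limsup_n|S_nf(x)|=\infty$ on a set of positive measure.
\end{enumerate}
Moreover, for a kernel of any of the three classes no scheme, consistent or not,
satisfies $S_nf\to f$ almost everywhere for all $f\in C(\Omega)$.
\end{theorem}

\begin{proof}
Items i) and ii) follow from Propositions~\ref{prop:hump}
and~\ref{prop:unstable}. If iii) were false, then $\sup_n|S_nf|$ would be finite
almost everywhere for every $f\in C(\Omega)$. This implies (W1), and ii) gives a
contradiction. Finally, a scheme that converges almost everywhere for all
continuous functions is consistent by Proposition~\ref{prop:basic} iii), so it
contradicts i) or iii).
\end{proof}

\subsection{Greedy and quasi uniform points}

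The two most common uses of regularization lead to divergence on a set of full
measure for all three classes. For fixed $\lambda>0$, the regularized $P$-greedy
algorithm of \cite{SWH} starts from $X_0=\emptyset$ and adds at each step a point
$x_{n+1}\in\Omega\setminus X_n$ that maximizes $V_n$. We only require that
$V_n(x_{n+1})\ge\gamma\|V_n\|_\Omega$ for a fixed $\gamma\in(0,1]$.

\begin{corollary}\label{cor:greedy}
Let $K$ be of class (S), (E) or (G). In each of the following cases the scheme is
consistent, and \eqref{eq:ae} holds for all $f$ in a dense $G_\delta$ subset of
$C(\Omega)$.
\begin{enumerate}[i)]
\item The parameter $\lambda_n=\lambda>0$ is fixed, and the sets $X_n$ are selected
by the regularized $P$-greedy algorithm.
\item The set $\Omega$ is the closure of a bounded Lipschitz domain, the fill
distances $h_n$ tend to zero, $\#X_n\le Ch_n^{-d}$, and
$h_n^a\le\lambda_n\le C$ for some $a>0$.
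\end{enumerate}
\end{corollary}

\begin{proof}
For i) we use the determinant argument of \cite{SKKS}. Successive Schur complements
give
\[
\log\det(I+A/\lambda)=\sum_{j<n}\log\big(1+V_j(x_{j+1})/\lambda\big).
\]
Since $V_n\le V_j\le\Phi(0)$ for $j\le n$, this implies
$n\|V_n\|_\Omega\le C\log\det(I+A/\lambda)$.

By piecewise Taylor expansion, the unit ball of $\cH$ is uniformly within $1/n$ on
$\Omega$ of a space of dimension $m$. We can take $m\le C\sqrt n$ in all cases, and
$m\le C\log^dn$ in the cases (E) and (G). The eigenvalues of $A$ are the squared
singular values of the evaluation map $\cH\to\ell_2(X_n)$, so at most $m$ of them
exceed $1/n$. Thus $\log\det(I+A/\lambda)\le Cm\log n$, and \eqref{eq:V} gives
\[
\|P_n\|_\Omega^2\le\frac{Cm\log n}{n},\qquad
\Lambda_n^2\le\frac n\lambda\|V_n\|_\Omega\le Cm\log n .
\]
So the scheme is consistent, and it satisfies (W2) in the cases (E) and (G).

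In case ii) consistency follows from Proposition~\ref{prop:basic} iii). For every
integer $k>d/2$ and small $h_n$ we have the sampling inequality \cite{ALT}
\[
\|u\|_{L_2(\Omega)}\le C\big(h_n^k\|u\|_{W_2^k(\Omega)}
+h_n^{d/2}\|u\|_{\ell_2(X_n)}\big).
\]
We apply it to $u=S_ng$ with $|g|\le1$. By Proposition~\ref{prop:basic} i) and the
embedding of $\cH$ in $W_2^k(\Omega)$, the right hand side is at most
$C(h_n^{k-(d+a)/2}+1)$. Taking $k$ large gives (W1).
\end{proof}

\begin{remark}
The growth condition in (S) cannot be dropped. For $K(x,y)=e^{-|x-y|}$ on an
interval, interpolation has $\Lambda_n\le1$, and it converges uniformly for every
continuous function as soon as $h_n\to0$. Also, ``almost everywhere'' cannot be
replaced by ``everywhere'', since nested interpolants converge at their nodes.

If the data carry centered noise, then $S_nf(x)$ is the expectation of the
estimator. Its mean squared error is therefore unbounded at the same points. The
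function $f$ depends on the sequence $(X_n,\lambda_n)$, so our results do not
concern rules that adapt the points or the parameters to the data, such as the
$f$-greedy one.

We do not know whether weak stability can be omitted in Theorem~\ref{th:main} ii).
Without it, for instance for Gaussian $P$-greedy interpolation with $\lambda=0$, we
prove divergence only on a set of positive measure.
\end{remark}

\appendix
\section{Proof of Proposition~\ref{prop:micro}}\label{app}

\begin{proof}
Let $(\cF_k)$ be tame. Fix $R\ge1$ and a unit vector $u\in\R^d$, and set
$a:=|u|_D$. The main step is to show that the families
\begin{equation}\label{eq:shifted}
\Big\{\big(e^{-a|\im w|-1/R}f(\cdot+wu/\rho),\ \rho\big):
(f,\rho)\in\cF_k,\ w\in\C,\ |w|\le R\Big\}
\end{equation}
are again tame. The growth bound in \eqref{eq:tame} holds for them with
$(1+R)\eta_k$ in place of $\eta_k$. It remains to prove that the open set where
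some function in \eqref{eq:shifted} has modulus larger than one meets $\mathbb B$ in
a set of measure tending to zero.

We consider the lines $x'+\R u$ with $x'\perp u$ and $|x'|<1$. Let
$\Delta:=\{w\in\C:|w|^2<1-|x'|^2\}$, $I:=\Delta\cap\R$, and
$I_k:=\{s\in I:x'+su\in E_k\}$. By Fubini's theorem, every subsequence has a
further subsequence along which $|I\setminus I_k|\to0$ for almost every $x'$. By
dominated convergence it suffices to treat one such line. Define
\[
\varphi_k(w):=\max\Big\{a|\im w|,\ \sup_{(f,\rho)\in\cF_k}
\rho^{-1}\log|f(x'+wu)|\Big\},\qquad
\omega_k(w):=\varphi_k(w)-a|\im w| .
\]
On any smaller concentric disc, and for large $k$, the function $\varphi_k$ is
continuous and subharmonic, because the functions in $\cF_k$ are uniformly bounded
there. Moreover $0\le\omega_k\le\eta_k$, and $\omega_k=0$ on $I_k$.

Let $\mu_k$ be the distributional Laplacian of $\omega_k$ divided by $2\pi$, and
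let $\mathfrak m$ be the length measure on $\R$. Then $\mu_k$ is a signed measure
with $\mu_k\ge-(a/\pi)\mathfrak m$. For $s\in I_k$ and small $t$, Jensen's formula
reads
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\omega_k(s+te^{i\vartheta})\,d\vartheta
=\int_0^t\frac{\mu_k(B(s,r))}{r}\,dr .
\end{equation}
The density of $\mu_k$ with respect to $\mathfrak m$ is
$\lim_{r\to0}\mu_k(B(s,r))/(2r)$ for almost every $s$. The left hand side of
\eqref{eq:jensen} is nonnegative, so this density is nonnegative almost everywhere
on $I_k$. This is a special case of the de la Vall\'ee Poussin--Grishin lemma (see
\cite{Fuglede}). Hence the negative part of $\mu_k$ has mass at most
$(a/\pi)|I\setminus I_k|$, which tends to zero. Moreover $\mu_k\to0$ as
distributions, since $\omega_k\to0$ locally uniformly. Testing with nonnegative
cutoff functions, we conclude that the total variation $|\mu_k|$ tends to zero on
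compact subsets of $\Delta$.

Fix $\eta\in(0,1)$, a compact interval $I'\subset I$, and
$0<r_0<\dist(I',\partial\Delta)$. By Vitali's covering lemma, the set of $s\in I'$
with $|\mu_k|(B(s,r))>\eta^3r$ for some $r\le r_0$ has measure tending to zero. Let
$s$ be any other point of $I'\cap I_k$. Then \eqref{eq:jensen} is at most
$\eta^3t$ for $t\le r_0$. So for $0<|w|\le r_0/2$ the integral of $\omega_k$ over
$B(s,2|w|)$ is at most $C\eta^3|w|^3$. The mean value inequality for $\varphi_k$ on
$B(s+w,\eta|w|)$ now gives
\[
\varphi_k(s+w)\le a|\im w|+(a+C)\eta|w| .
\]
Choose $\eta$ with $(a+C)\eta\le1/R^2$. Since $R/\rho\le R\eta_k\to0$, all
functions in \eqref{eq:shifted} are bounded by one at $x'+su$ for large $k$. As
$I'$ is arbitrary, the families \eqref{eq:shifted} are tame.

We apply this step successively in the directions $u_1,\dots,u_d$ and $u$. We
obtain sets $E_k(R,u)$ with $|\mathbb B\setminus E_k(R,u)|\to0$ such that
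\[
\log\Big|f\Big(x+\frac{z+wu}{\rho}\Big)\Big|
\le\sum_{i=1}^d|u_i|_D\,|\im z_i|+|u|_D\,|\im w|+\frac{d+1}R
\]
for all $x\in E_k(R,u)$, $(f,\rho)\in\cF_k$, and $|z|,|w|\le R$. Enumerate the
pairs $(R,u)$ with $R\in\N$ and $u$ in a countable dense subset of the unit sphere.
Let $E_k'$ be the intersection of the first $j_k$ of the sets $E_k(R,u)$, where
$j_k\to\infty$ so slowly that $|\mathbb B\setminus E_k'|\to0$.

For $x_k\in E_k'$ and $(f_k,\rho_k)\in\cF_k$, Montel's theorem gives a subsequence
of $f_k(x_k+\cdot/\rho_k)$ that converges locally uniformly to an entire function
$h$. Taking $z$ real and $w$ imaginary, we get $|h(v+iy)|\le e^{|y|_D}$ for all
$v\in\R^d$ and a dense set of $y$, hence for all $y$. By the
Paley--Wiener--Schwartz theorem, $h\in\cB_1$ and $\|h\|\le1$.
\end{proof}

\end{document}
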